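# Stabilization of Controllable Nonholonomic Systems on Lie Groups by Logarithmic Feedback with Periodic Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric sliding mode designs on Lie groups use a kinematic controller that changes sign under group inversion, the standard example being the logarithm. We ask whether the logarithm can be kept under a nonholonomic constraint, and show that a periodic matrix gain suffices. Consider a left-invariant bracket-generating constraint and a compact subset of a star-shaped logarithmic chart that satisfies a spectral condition. Then some law $\xi=-K(t)\log g$ asymptotically stabilizes the identity and attracts that subset at an explicit polynomial rate. The local result needs no group structure: every analytic driftless system with at least three states that satisfies the Lie algebra rank condition is locally asymptotically stabilized by a *linear* periodic feedback. A reaching law extends the design to purely kinematic mechanical systems with a compact, fully actuated shape space. In contrast, for the unicycle and the nonholonomic integrator, no continuous inversion-odd law that reads the state once per period is stabilizing. The general results are existence theorems. Explicit local gains are given for these two examples.

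## 1 Introduction

For a fully actuated system on a Lie group, the feedback $\xi=-\log g$ is the natural proportional controller (Bullo and Murray, 1995). Espindola and Tang (2025) build sliding mode controllers on principal bundles from a class of kinematic controllers $\xi_u$ that includes it. Their definition requires the inversion property $\xi_u(g^{-1})=-\xi_u(g)$, which they use in constructing a sliding subgroup. For constrained systems, they assume that such a controller exists with values in the subspace $\bar{\mathfrak g}$ of admissible velocities.

This assumption is delicate. If $\bar{\mathfrak g}$ is a proper subspace, no continuous time-invariant law is asymptotically stabilizing (Brockett, 1983). The unicycle law of Espindola and Tang, adapted from Tayefi and Geng (2019), contains a discontinuous term $\arctan(z_y/z_x)$ with $z=\log g$. Inversion sends $z$ to $-z$ and leaves this term unchanged, so that law lacks the inversion property, contrary to their Appendix B.

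Time-varying feedback is the classical way around Brockett's condition. Coron (1992) proved that driftless systems satisfying the rank condition have smooth periodic stabilizers. Explicit designs are due to Pomet (1992), Samson (1995) and Morin et al. (1999), among others. Sampled designs were developed by Morin and Samson (1999) and Zuyev (2016), and recent work treats classical solutions and hyperexponential decay (Zuyev and Grushkovskaya, 2025; Grushkovskaya et al., 2026).

However, the general constructions depend nonlinearly on the state, and there is a reason for this. Reversing the sign of an oscillating input does not reverse the motion that it produces along a first Lie bracket. A law that is odd in the state therefore seems to push opposite errors in the same direction. We show that this is a true obstruction for certain sampled laws, and that continuous feedback overcomes it even when it is linear.

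The contributions are the following.

1. A linear version of the local form of Coron's theorem. Analytic driftless systems with $n\ge3$ states that satisfy the rank condition are stabilized by $u=-K(t)x$, in whatever analytic coordinates they are given (Theorem 4).
2. Semiglobal stabilization by $\xi=-K(t)\log g$ for left-invariant bracket-generating constraints, on the charts of Definition 2.1 (Theorem 7). The proof shows that, for a proper constraint, such laws approximate the flow of every smooth vector field vanishing at the identity (Theorem 6). A reaching law follows for purely kinematic systems with compact, fully actuated shape space (Theorem 8).
3. A parity obstruction to odd laws sampled once per period, on groups with an automorphism that reverses the admissible velocities (Proposition 9).

To our knowledge, linear stabilizers were not known in this generality. Theorem 6 should be compared with Agrachev and Caponigro (2009), who realize diffeomorphisms using arbitrary smooth feedback, and with Abdelgalil and Georgiou (2024), where linear feedback on a linear plant yields the linear maps of positive determinant.

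Two ideas are borrowed. Looking for a module over a function algebra inside a Lie algebra of vector fields follows Kaliman and Kutzschebauch (2008). Producing multiplication operators from alternating brackets and central polynomials comes from the theory of polynomial identities (Razmyslov, 1994).

Section 2 describes the systems. Section 3 proves the local theorem, and Section 4 treats Lie groups and mechanical systems. Section 5 gives examples and Section 6 concludes. The decay rate and a spectral computation are left to the Appendix.

### 1.1 Notation

Vector fields act on functions as derivations, and $[X,Y]=DY\,X-DX\,Y$. The time-$t$ flow of $X$ is $e^{tX}$, and $L_X$ is the Lie derivative. The radial field is $\mathsf R(x)=x$. For a vector field $f$ and a one-form $\omega$, the symbol $f\otimes\omega$ denotes the matrix function $Y\mapsto\omega(Y)f$. The letter $\ell$ always denotes a linear function of $x$. A Lie group $G$ has identity $e$ and Lie algebra $\mathfrak g$.

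## 2 Driftless systems under linear feedback

### 2.1 Motion equations

Let $\Omega\subset\mathbb R^n$ be a connected open set containing $0$, and consider

$$\dot x=\sum_{i=1}^m u_if_i(x),\qquad u=-K(t)x, \tag{1}$$

with $f_i$ real analytic on $\Omega$. Let $F$ be the real span of the $f_i$, and let $\Delta=\{f(0):f\in F\}$.

The main case is $\dot g=g\xi$ with $\xi$ in a fixed subspace $\bar{\mathfrak g}\subset\mathfrak g$.

**Definition 2.1 (Admissible chart).** An open set $\Omega=-\Omega\subset\mathfrak g$, star-shaped about $0$, is admissible if

1. $\exp$ is a diffeomorphism from $\Omega$ onto its image, and
2. for $x\in\Omega$, each eigenvalue $\lambda$ of $\mathrm{ad}_x$ satisfies $\operatorname{Re}\lambda=0$ or $|\operatorname{Im}\lambda|<\pi$.

Small balls are always admissible. So are the whole algebra of a simply connected nilpotent group, the region bounded by the tangent cut locus of a compact connected group with bi-invariant metric, and the elements of $\mathfrak{se}(2)$ or $\mathfrak{se}(3)$ with rotation angle below $\pi$. In these three cases $\exp\Omega$ is dense in $G$.

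In the coordinates $x=\log g$, the law $\xi=-K(t)\log g$ has the form (1), where $F$ consists of the fields

$$f_\eta(x)=\Psi(\mathrm{ad}_x)\eta,\qquad \eta\in\bar{\mathfrak g},\qquad \Psi(w)=\frac{w}{1-e^{-w}}. \tag{2}$$

This law has the inversion property at every instant.

### 2.2 Period maps

Let $\mathcal L$ be the real Lie algebra generated by the fields $\ell f$, with $\ell$ linear and $f\in F$. Its elements vanish at $0$. An *elementary map* is a finite composition of flows of such generators, on its natural domain. Its inverse is again elementary.

**Lemma 1 (Realization).**

*(i) For any $T>0$, each elementary map is the period map of (1) for some smooth $T$-periodic gain.*

*(ii) For $Z\in\mathcal L$ and $N\ge1$, some elementary map has the same $N$-jet at $0$ as $e^Z$.*

*(iii) If $Z\in\mathcal L$ and $e^Z$ is defined on a compact set, then $e^Z$ is a uniform limit of elementary maps on that set.*

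**Proof.** (i) A constant rank-one gain produces the field $\ell f$. Multiply these gains by smooth bumps with successive disjoint supports in $(0,T)$ and the required integrals.

(ii) The $N$-jets of diffeomorphisms fixing $0$ form a Lie group. A family of one-parameter subgroups generates the connected Lie subgroup whose algebra is generated by their generators. Here that subgroup contains the jet of $e^Z$.

(iii) By the Trotter and commutator product formulas, the fields whose flows have this approximation property form a Lie algebra (see Forstnerič, 2017, Section 4.8). ∎

## 3 Controller Design

### 3.1 Problem formulation

**Problem P1: Local stabilization.** Find a smooth periodic gain that makes the origin of (1) asymptotically stable.

**Problem P2: Semiglobal stabilization on a group.** For the fields (2), find such a gain that also attracts a prescribed compact subset of an admissible chart.

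If $\Delta=\mathbb R^n$, a constant gain solves P1. The lemmas of this section therefore use the following assumptions.

**Assumption 3.1 (Rank condition).** The fields of $F$ and their iterated brackets span $\mathbb R^n$ at every point of $\Omega$. The least bracket length needed at $0$ is denoted by $d$.

**Assumption 3.2 (Underactuation).** $\Delta\ne\mathbb R^n$ and $n\ge3$.

Near a point where $x_j\ne0$, the fields $x_jf_i$ generate the same module as the $f_i$, and the same is true of their brackets up to any given length. Hence $\mathcal L$ spans $\mathbb R^n$ at every $x\neq0$. Moreover, finitely many elements of $\mathcal L$ span $\mathbb R^n$ throughout a punctured neighborhood of $0$.

### 3.2 Multipliers of the feedback algebra

The aim is to show that $\mathcal L$ is closed under multiplication by many nonlinear functions. We first allow matrix multipliers.

Let $\mathcal E$ be the set of analytic matrix functions $S$ on $\Omega$ with $S(0)=0$ and $S\mathcal L\subset\mathcal L$. It is an associative algebra. It is stable under $L_X$ for $X\in\mathcal L$, because $X(0)=0$ and
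$$(L_XS)Y=[X,SY]-S[X,Y].$$

Call $f\in F$ *nondegenerate* if $x\wedge f(x)\wedge Df(x)x$ is not identically zero.

**Lemma 2 (Rank-one multiplier).** *The nondegenerate fields span $F$, and $\mathcal E$ contains a nonzero element of the form $f\otimes\vartheta$.*

**Proof.** Suppose that every $f\in F$ is degenerate, and take $f$ with $f(0)\ne0$. Fix a small $x$ not parallel to $f(0)$, and let $\gamma(s)$ be the class of $f(sx)$ in $\mathbb R^n/\mathbb Rx$. Then $\gamma(0)\ne0$ and $\gamma\wedge\dot\gamma=0$. Thus $\gamma(s)\in\mathbb R\gamma(0)$ for small $s$, and by analyticity for $s\in[0,1]$. It follows that
$$x\wedge f(0)\wedge f(x)=0\quad\text{near }0.$$

Now let $x\in\Delta$ be small. If $x\wedge f(0)\ne0$, this identity gives $f(x)\in\Delta$. If $x\wedge f(0)=0$, differentiating it gives $v\wedge f(0)\wedge f(x)=0$ for all $v$. Since $n\ge3$, we get $f(x)\in\mathbb Rf(0)\subset\Delta$.

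The fields with $f(0)\neq0$ span $F$, so all of $F$ is tangent to $\Delta$ near $0$. This contradicts the rank condition. The degenerate fields therefore form a proper algebraic subset of $F$, and its complement spans $F$.

Next fix a nondegenerate $f$, and write a prime for differentiation along $f$. For a linear map $\Lambda:\mathbb R^n\to\mathbb R^3$, put $a=\Lambda x$ and $w=a\times a'$. Then $w_1f=[a_2f,a_3f]$, and cyclically. Hence the operator
$$SY=\sum_{j=1}^3\big[a_jf,[w_jf,Y]\big]$$
maps $\mathcal L$ into itself. With $Y_1=[f,Y]$ and $Y_2=[f,Y_1]$, expansion gives
$$SY=(a\cdot w)Y_2+(a\cdot w')Y_1-\big\{Y_1(a\cdot w)+a\cdot Y(w')-a'\cdot Y(w)\big\}f .$$
Since $a\cdot w=a'\cdot w=a\cdot w'=0$, this reduces to

$$S=f\otimes\vartheta,\qquad \vartheta=w'\cdot\mathrm da-w\cdot\mathrm d(a'). \tag{3}$$

No derivative of $Y$ remains. Both $w$ and $w'=a\times a''$ vanish at $0$, so $S\in\mathcal E$. Finally,
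$$\vartheta(\mathsf R)=-\det\big(\Lambda x,\ \Lambda f,\ \Lambda Df\,x\big),$$
which is not identically zero for a suitable $\Lambda$. ∎

Formula (3) extends the known fact that the alternating product of three adjoint operators acts on vector fields on a line as multiplication by a Wronskian, up to a constant (Razmyslov, 1994).

We now pass to scalars. Let
$$\mathcal M=\{\phi\text{ analytic on }\Omega:\ \phi(0)=0,\ \phi\mathcal L\subset\mathcal L\}.$$
This is an algebra, and $X\phi\in\mathcal M$ whenever $X\in\mathcal L$ and $\phi\in\mathcal M$.

**Lemma 3 (Scalar multipliers).** *The only common zero of the functions in $\mathcal M$ is the origin.*

**Proof.** Let $\mathbb K$ be the fraction field of the analytic functions on $\Omega$. Let $\mathcal E_{\mathbb K}\subset M_n(\mathbb K)$ be the $\mathbb K$-span of $\mathcal E$, and define
$$\mathcal N=\{B\in M_n(\mathbb K):[B,\mathcal E_{\mathbb K}]\subset\mathcal E_{\mathbb K}\},\qquad
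\mathcal U=\{Y\in\mathbb K^n:Y\otimes\omega\in\mathcal N\text{ for all }\omega\}.$$
By the Leibniz rule, these three $\mathbb K$-spaces are stable under $L_X$ for $X\in\mathcal L$.

From $L_{\ell f}S=\ell L_fS-[f\otimes\mathrm d\ell,S]$ we obtain
$$\ell_2L_{\ell_1f}S-\ell_1L_{\ell_2f}S=\big[f\otimes(\ell_1\mathrm d\ell_2-\ell_2\mathrm d\ell_1),\,S\big].$$
The forms $\ell_1\mathrm d\ell_2-\ell_2\mathrm d\ell_1$ span the annihilator of $\mathsf R$ over $\mathbb K$. So $f\otimes\omega\in\mathcal N$ whenever $f\in F$ and $\omega(\mathsf R)=0$.

If $f$ is nondegenerate, choose such an $\omega$ with $\omega(Df\,x)\ne0$, and take $\ell\neq0$. Then $\mathcal N$ contains
$$L_{\ell f}(f\otimes\omega)=f\otimes\omega_1,\qquad \omega_1=L_{\ell f}\omega-(f\ell)\,\omega .$$
Here $\omega_1(\mathsf R)=\omega([\mathsf R,\ell f])=\ell\,\omega(Df\,x)\ne0$. Thus $\omega_1$ and the annihilator of $\mathsf R$ span all one-forms, and $f\in\mathcal U$.

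By Lemma 2, $\mathcal U$ contains every generator of $\mathcal L$. It is stable under brackets with $\mathcal L$, so it contains $\mathcal L$. Therefore $\mathcal U=\mathbb K^n$ and $\mathcal N=M_n(\mathbb K)$.

This says that $\mathcal E_{\mathbb K}$ is a Lie ideal of $M_n(\mathbb K)$. It contains the nonscalar matrix (3), hence all traceless matrices. Being an associative algebra, it equals $M_n(\mathbb K)$.

There is a multilinear noncommutative polynomial with integer coefficients whose values on $n\times n$ matrices, over any field of characteristic zero, are scalar and not all zero (Formanek, 1972; Razmyslov, 1994). By multilinearity, it is nonzero on some tuple from $\mathcal E$. Its value there is $\phi I\in\mathcal E$ with $\phi\not\equiv0$. So $\mathcal M\ne0$.

The common zero set of $\mathcal M$ is invariant under the flows of $\mathcal L$. Indeed, at a common zero $x$, all derivatives of the analytic function $t\mapsto\phi(e^{tX}x)$ vanish at $t=0$. If this set contained a point $x\ne0$, Chow's theorem would give it an interior point, forcing $\mathcal M=0$. ∎

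### 3.3 Linear periodic stabilization

**Theorem 4 (Local linear stabilization).** *Let $n\ge3$, and let $f_1,\dots,f_m$ be analytic near $0\in\mathbb R^n$ and satisfy the rank condition at $0$. For every $T>0$ there is a smooth $T$-periodic gain $K$ for which the origin of (1) is locally uniformly asymptotically stable.*

*If, in addition, the vectors $f_i(0)$ are independent and some $[f_i,f_j](0)$ lies outside $\Delta$, then $K$ can be chosen so that solutions starting near $0$ satisfy*
$$|x(t)|=O\big(t^{-1/(2\lfloor d/2\rfloor)}\big).$$

**Proof.** We may assume $\Delta\ne\mathbb R^n$, and shrink $\Omega$ so that Assumption 3.1 holds. We use standard facts on analytic functions, for which see Bierstone and Milman (1988).

The ring of analytic germs at $0$ is Noetherian. Choose $\phi_1,\dots,\phi_k\in\mathcal M$ generating the same ideal in it as $\mathcal M$. The origin is an isolated common zero of these functions. Otherwise, curve selection would give a nonconstant analytic arc from $0$ on which they all vanish. Every $\phi\in\mathcal M$ would vanish on an initial piece of that arc, hence on all of it, contrary to Lemma 3.

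Thus $V=\sum_j\phi_j^2\in\mathcal M$ is positive definite near $0$. By the Łojasiewicz gradient inequality, $\mathrm dV\ne0$ on a punctured neighborhood. Take $X_1,\dots,X_q\in\mathcal L$ spanning $\mathbb R^n$ on a punctured neighborhood, and set
$$Z=-\sum_j(X_jV)\,X_j .$$
Since $X_jV\in\mathcal M$, we have $Z\in\mathcal L$. Also $ZV=-\sum_j(X_jV)^2<0$ for small $x\neq0$.

The analytic function $V-V\circ e^Z$ is therefore positive definite near $0$. By the Łojasiewicz inequality, it is at least $2c|x|^N$ for some $c>0$ and some integer $N$. Lemma 1(ii) gives an elementary map $P_0$ with the $N$-jet of $e^Z$, and then
$$V(P_0(x))\le V(x)-c|x|^N\quad\text{near }0 .$$
By Lemma 1(i), $P_0$ is the period map of a smooth $T$-periodic gain. This proves the first claim.

For the second, let $p=2\lfloor d/2\rfloor+1$. Appendix A constructs an elementary map $P_0$ and a smooth function $V$, comparable to $|x|^2$, such that

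$$V\circ P_0\le V-cV^{(p+1)/2}\quad\text{near }0. \tag{4}$$

Iteration gives $V(P_0^j(x))=O(j^{-2/(p-1)})$. Within one period, $|x|$ grows by at most a fixed factor. ∎

## 4 Control of Constrained Systems on Lie Groups

Throughout this section, $\bar{\mathfrak g}$ is a proper subspace that generates $\mathfrak g$, the chart $\Omega$ is admissible, and $F$ is given by (2). Then $\bar{\mathfrak g}$ is not a subalgebra and $n\geq3$. Both assumptions of Section 3 and all hypotheses of Theorem 4 hold.

### 4.1 Approximation of flows

**Lemma 5 (Separation).** *The algebra $\mathcal M$ separates the points of $\Omega$.*

**Proof.** Let $\Sigma$ be the set of pairs $(x,y)$ with $x\ne y$ and $\phi(x)=\phi(y)$ for all $\phi\in\mathcal M$. By Lemma 3, both entries of such a pair are nonzero. As in that lemma, $\Sigma$ is invariant under the flows of the diagonal fields $X\oplus X$, $X\in\mathcal L$.

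Near a linearly independent pair, the fields $\ell f\oplus\ell f$ generate a module containing all $f\oplus0$ and $0\oplus f$. They are therefore bracket generating there. If such a pair belonged to $\Sigma$, then $\Sigma$ would have an interior point, forcing $\mathcal M=0$. So every pair in $\Sigma$ has the form $(x,cx)$ with $c\ne0,1$.

Choose $\zeta,\eta\in\bar{\mathfrak g}$ with $[\zeta,\eta]\notin\bar{\mathfrak g}$. The polynomial $x\wedge[x,\eta]$ is nonzero at $\zeta$, hence on a dense set. Suppose that $\Sigma$ is nonempty. By Chow's theorem, short diagonal flows move the first entry of a pair over a set with interior. So there is $(x,cx)\in\Sigma$ with $[x,\eta]\notin\mathbb Rx$.

Differentiate the identity $x\wedge y=0$ along the diagonal flow of $\ell f_\eta$, where $\ell(x)=1$. This gives $x\wedge(f_\eta(cx)-f_\eta(x))=0$. By (2),
$$h(\mathrm{ad}_x)[x,\eta]\in\mathbb Rx,\qquad h(w)=\frac{\Psi(cw)-\Psi(w)}{w}.$$
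We have $h(0)=(c-1)/2\neq0$, and Appendix B shows that $h$ does not vanish at the nonzero eigenvalues of $\mathrm{ad}_x$. Thus $h(\mathrm{ad}_x)$ is invertible and has $x$ as an eigenvector. It follows that $[x,\eta]\in\mathbb Rx$, a contradiction. ∎

**Theorem 6 (Approximation by logarithmic feedback).** *Let $Y$ be a smooth vector field on $\Omega$ with $Y(0)=0$. On every compact set where $e^Y$ is defined, it is a uniform limit of elementary maps.*

**Proof.** Fix a compact $Q\subset\Omega$ containing $0$. By Lemma 5 and the Stone–Weierstrass theorem, $\mathcal M$ is dense among the continuous functions on $Q$ that vanish at $0$.

Cutting off $Y$ near $0$ changes it arbitrarily little. A partition of unity writes the result on $Q$ as a finite sum $\sum_j\chi_jX_j$, with $X_j\in\mathcal L$ and $\chi_j$ continuous and zero at $0$. Approximating each $\chi_j$ from $\mathcal M$ shows that $Y$ is a uniform limit on $Q$ of elements of $\mathcal L$.

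Take $Q$ to contain a neighborhood of the trajectories concerned. Gronwall's inequality, using the Lipschitz constant of $Y$, gives convergence of the flows. Lemma 1(iii) completes the proof. ∎

### 4.2 Semiglobal regulation

**Theorem 7 (Periodic logarithmic controller).** *Let $\bar{\mathfrak g}\subsetneq\mathfrak g$ generate $\mathfrak g$, with least bracket length $d$, and let $\Omega$ be admissible. For every compact $C\subset\Omega$ and every $T>0$, there is a smooth $T$-periodic family of linear maps $K(t):\mathfrak g\to\bar{\mathfrak g}$ such that $e$ is uniformly asymptotically stable for*
$$\dot g=g\,\big(-K(t)\log g\big).$$
*Every solution with $\log g(0)\in C$ remains in $\exp\Omega$ and satisfies*
$$|\log g(t)|\le c\,(1+t)^{-1/(2\lfloor d/2\rfloor)},\qquad t\ge0,$$
*with $c$ independent of the solution.*

**Proof.** Take $P_0$ and $V$ from (4). Let $U$ be a small open sublevel neighborhood of $0$ for $V$, so that $P_0(\overline U)\subset U$.

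Choose a smooth $\chi$ with compact support in $\Omega$ that equals $1$ on $\{sx:x\in C,\ 0\le s\le1\}$. For large $\tau$, the diffeomorphism $\varphi=e^{\tau\chi\mathsf R}$ satisfies $\varphi(U)\supset C$. By Theorem 6, there is an elementary map $\Theta$ with
$$\sup_{\overline U}|\Theta-\varphi|<\operatorname{dist}\big(C,\varphi(\partial U)\big).$$
Then $\Theta|_U$ has Brouwer degree one over every point of $C$, so $\Theta(U)\supset C$.

The map $P=\Theta\circ P_0\circ\Theta^{-1}$ is elementary and is defined on $\Theta(\overline U)$. Realize it by Lemma 1(i). Since $P^j=\Theta\circ P_0^j\circ\Theta^{-1}$, stability and the decay rate pass from $P_0$ to $P$. The motion within a period stays in $\Omega$, fixes $0$, and is uniformly Lipschitz on $\Theta(\overline U)$. ∎

**Remark (Limits of the result).** The rank condition is necessary, since otherwise nearby motions are confined to the plaques of a foliation. Exponential stability is impossible, because the linearized closed loop leaves the class of $x$ modulo $\bar{\mathfrak g}$ constant. On the other hand, replacing $K(t)$ by $\varepsilon K(\varepsilon t)$ preserves the period map. Any input bound can therefore be met by lengthening the period.

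### 4.3 Reaching law

Consider the constrained reduced equations of Espindola and Tang (2025) in the purely kinematic case, where there is no momentum variable:

$$\nabla_{\dot r}\dot r=b(r,\dot r)+\bar f_u,\qquad g^{-1}\dot g=-\mathbb A(r)\dot r. \tag{5}$$

Here $r$ lies in a Riemannian shape manifold $M$ with Levi-Civita connection $\nabla$, and $b$ collects the uncontrolled forces. With $K$ from Theorem 7 and a smooth right inverse $\mathbb A^\dagger$, define

$$v=-\mathbb A^\dagger(r)K(t)\log g,\qquad s=\dot r+v,\qquad \bar f_u=-b-\nabla_{\dot r}v-k_ss, \tag{6}$$

where $\nabla_{\dot r}v$ is the covariant derivative along the motion. This is their sliding vector field, with the periodic law in place of $\lambda\xi_u$.

**Theorem 8 (Sliding based regulation).** *Let $M$ be compact and fully actuated, and let $\mathbb A(r):T_rM\to\bar{\mathfrak g}$ be onto for every $r$. For each $\rho>0$ and all sufficiently large $k_s$, the set $\{g=e,\ \dot r=0\}$ is stable for (5)–(6). Moreover, $(g,\dot r)\to(e,0)$ whenever $\log g(0)\in C$ and $\|\dot r(0)\|\le\rho$.*

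**Proof.** The closed loop satisfies $\nabla_{\dot r}s=-k_ss$, so $\|s(t)\|=e^{-k_st}\|s(0)\|$. It also satisfies
$$g^{-1}\dot g=-K(t)\log g-\mathbb A(r)s.$$
Put $\delta_j=\|s(0)\|\int_{jT}^{(j+1)T}e^{-k_st}\,\mathrm dt$. Then $\sum_j\delta_j=\|s(0)\|/k_s$, which is uniformly small for large $k_s$.

Let $x_j=\log g(jT)$ and $W=V\circ\Theta^{-1}$. If $x_j\in\Theta(\overline U)$, Gronwall's inequality shows that the solution exists over the next period and that $|x_{j+1}-P(x_j)|\le c\delta_j$. The set $P(\Theta(\overline U))$ is compact in $\Theta(U)$. Hence $x_{j+1}\in\Theta(U)$, and
$$W(x_{j+1})\le W(P(x_j))+c'\delta_j .$$
Summing gives $W(x_j)\le W(x_0)+c'\|s(0)\|/k_s$, which proves stability. It also gives $\sum_j(W-W\circ P)(x_j)<\infty$, so $x_j\to0$. Therefore $g\to e$ and $\dot r=s-v\to0$. ∎

### 4.4 An obstruction for sampled laws

The feedback within each period is essential, as the next result shows.

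**Proposition 9 (Parity obstruction).** *Suppose that $G$ has an automorphism $\sigma$ whose differential $\sigma_*$ equals $-I$ on $\bar{\mathfrak g}$. Let $u(t,g)\in\bar{\mathfrak g}$ be continuous for $t\in[0,T]$ and $g$ near $e$, with $u(t,g^{-1})=-u(t,g)$. Then the law*
$$\xi(t)=u\big(t-jT,\,g(jT)\big),\qquad jT\le t<(j+1)T,$$
*does not asymptotically stabilize $e$.*

**Proof.** The period map is $\exp x\mapsto\exp x\,\exp H(x)$, where $\exp H(x)$ is the point reached from $e$ with the input $u(\cdot,\exp x)$. The map $H$ is continuous, $H(0)=0$, and
$$H(-x)=\sigma_*H(x).$$

An asymptotically stable fixed point of a continuous map in $\mathbb R^n$ has index one (Krasnosel'skii and Zabreiko, 1984). We have $\log(\exp x\exp H)-x=H+O(|x||H|)$. Asymptotic stability would therefore force $H$ to be nonvanishing, with degree $\pm1$, on a small sphere.

Since $\bar{\mathfrak g}$ generates $\mathfrak g$, we have $\sigma_*^2=I$. Also, $\sigma_*$ fixes a nonzero bracket $w=[\zeta,\eta]$ with $\zeta,\eta\in\bar{\mathfrak g}$. The antipodal action on the sphere is free, so $H$ has a small smooth equivariant perturbation transverse to the ray $\mathbb R_{>0}w$. The preimage of this ray is finite and invariant under $x\mapsto-x$. The degree is therefore even, a contradiction. ∎

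Such an automorphism exists for every Carnot group, for the unicycle, and for $SO(3)$ with two admissible rotation axes.

## 5 Application Examples

In both examples the period map has two multipliers $e^{-2\pi}$ and one multiplier $1$. Local stability is therefore decided on a one-dimensional center manifold (Carr, 1981). Angle brackets denote time averages.

### 5.1 Nonholonomic integrator

Consider
$$\dot y=u\in\mathbb R^2,\qquad \dot z=\gamma\,(y_1u_2-y_2u_1),\qquad\gamma\ne0.$$
For $\gamma=1/2$, this is the Heisenberg group in logarithmic coordinates. Apply the linear law

$$u_1=-y_1+z\cos t,\qquad u_2=-y_2+z\cos2t. \tag{7}$$

On the center manifold, $y=zh(t)+z^2k(t)+O(z^3)$ with periodic coefficients. Matching powers of $z$ gives
$$h_1=\tfrac12(\cos t+\sin t),\qquad h_2=\tfrac15(\cos2t+2\sin2t),\qquad \dot k+k=-\gamma a\,h,$$
where $a=h_1\cos2t-h_2\cos t$. The reduced equation is
$$\dot z=\gamma a\,z^2+\gamma\,(k_1\cos2t-k_2\cos t)\,z^3+O(z^4).$$

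Here $\langle a\rangle=0$. The second harmonic of $ah_1$ is $\frac15\cos2t-\frac1{10}\sin2t$, and the first harmonic of $ah_2$ is $\frac1{20}(\sin t-\cos t)$. Hence $\langle k_1\cos2t\rangle=-\gamma/25$ and $\langle k_2\cos t\rangle=\gamma/40$. The reduced period map is
$$z\mapsto z-\frac{13\pi}{100}\gamma^2z^3+O(z^4).$$
So (7) is locally asymptotically stabilizing for every $\gamma\ne0$, regardless of its sign. The stabilizing term comes from the oscillation of $z$ within a period, which a law sampled once per period cannot see.

### 5.2 Unicycle mobile robot

Write $\log g=(z_x,z_y,\theta)$ and $\xi=(\nu,0,\omega)$. By (2), $\dot\theta=\omega$ and
$$\dot z_x=\nu+\tfrac12z_y\omega+O_3,\qquad
\dot z_y=\tfrac12(\theta\nu-z_x\omega)+\tfrac1{12}\theta z_y\omega+O_4,$$
where $O_j$ denotes terms of order at least $j$ in the state and input. Take
$$\nu=-z_x,\qquad \omega=-\theta+z_y\cos t,$$
a law close in form to those of Samson (1995).

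With $h_1$ as above, the center manifold is
$$\theta=z_yh_1+O(z_y^2),\qquad z_x=\tfrac14z_y^2\cos t+O(z_y^3).$$
On it,
$$\dot z_y=\big(-\tfrac18\cos^2t+\tfrac1{12}h_1\dot h_1\big)z_y^3+O(z_y^4).$$
The reduced period map is $z_y\mapsto z_y-\frac\pi8z_y^3+O(z_y^4)$, so the identity is locally asymptotically stable. Theorems 7 and 8 provide gains and wheel torques for any compact set of initial poses with $|\theta|<\pi$.

## 6 Conclusions

The logarithmic controller, and with it the inversion property, is compatible with every left-invariant bracket-generating constraint once its gain is allowed to be a periodic matrix. The reason is that the Lie algebra generated by linear feedback is a module over an algebra of nonlinear functions, which on admissible charts is large enough to approximate arbitrary flows fixing the identity. The results concern regulation. We have not estimated the size of the gains, proved robustness to model errors, or shown that the decay exponent is optimal.

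## Appendix

### A Decay estimate

We prove (4) under the additional hypotheses of Theorem 4. Note that $p$ is odd and $p\ge\max(d,3)$.

Choose linear coordinates $(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$ with $f_i(0)=\partial_{y_i}$. Since a first bracket leaves $\Delta$, we may relabel so that $\kappa=\partial_{y_2}(f_1z_1)(0)\ne0$, where $f_1z_1$ is the derivative of $z_1$ along $f_1$.

*Step 1: leading terms.* The field
$$[y_2f_1,z_1f_1]=\big(y_2\,(f_1z_1)-z_1\,(f_1y_2)\big)f_1$$
has lowest-order term $q\,\partial_{y_1}$, where $q$ is quadratic and $\partial_{y_2}^2q=2\kappa$. For polynomials $a(z)$ and $b(z)$,
$$\big[a\partial_{y_2},[b\partial_{y_2},q\partial_{y_1}]\big]=2\kappa\,ab\,\partial_{y_1},\qquad [a\partial_{y_1},y_1\partial_{y_i}]=a\partial_{y_i}.$$
By induction on the degree, every $a(z)\partial_{y_i}$ with $a$ homogeneous of positive degree is the lowest-order term of an element of $\mathcal L$.

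*Step 2: normal form.* The field $E=\sum_iy_if_i\in\mathcal L$ has linear part $E_0=\sum_iy_i\partial_{y_i}$. By the Poincaré–Dulac theorem, a formal coordinate change tangent to the identity makes $[E_0,E]=0$. Keep the names $(y,z)$ for the new coordinates, and write $\bar y_i$ for the old functions $y_i$. Then
$$E=(A(z)y)\cdot\partial_y+c(z)\cdot\partial_z,\qquad A(0)=I.$$
We also have $Ey_j=\sum_i\bar y_i\,(f_iy_j)$, where the matrix $(f_iy_j)$ is invertible. Hence the $\bar y_i$ and the $y_i$ generate the same ideal. The components of $c=Ez$ lie in this ideal, so $c=0$.

Let $\widehat{\mathcal L}$ be the closure of $\mathcal L$ among formal vector fields. On each jet space, $\mathrm{ad}_{E_0}$ is the semisimple part of $\mathrm{ad}_E$, so its spectral projections are polynomials in $\mathrm{ad}_E$. Thus $\widehat{\mathcal L}$ contains the $\mathrm{ad}_{E_0}$-eigencomponents of its elements.

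The eigenspace for $-1$ consists of the fields $a(z)\cdot\partial_y$. Projecting the elements of Step 1 onto it and summing series gives

$$a(z)\,\partial_{y_i}\in\widehat{\mathcal L}\qquad\text{for all }a\in\mathfrak m, \tag{8}$$

where $\mathfrak m$ is the maximal ideal of $\mathbb R[[z]]$.

*Step 3: the unactuated directions.* Let $\mathcal V$ be the set of fields $c(z)\cdot\partial_z$ such that $(B(z)y)\cdot\partial_y+c(z)\cdot\partial_z\in\widehat{\mathcal L}$ for some $B$. It is a Lie algebra.

Write the $\partial_z$-part of a formal field $Y$ as $\sum_\alpha y^\alpha Y_\alpha$, with each $Y_\alpha$ a field in $z$ alone. Bracket $Y\in\widehat{\mathcal L}$ with $|\alpha|$ fields of the form (8), and project onto the eigenvalue $0$. This gives

$$\mathfrak m^{|\alpha|}Y_\alpha\subset\mathcal V\qquad\text{for }|\alpha|\ge1. \tag{9}$$

For $j\ge0$, define
$$\mathcal R_j=\{X=c(z)\cdot\partial_z:\ \mathfrak m^jX\subset\mathcal V\},\qquad
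\mathcal G_j=\{Y:\ Y_\alpha\in\mathcal R_{j+|\alpha|}\text{ for all }\alpha\}.$$
These are increasing families of modules over $\mathbb R[[z]]$ and $\mathbb R[[y,z]]$, respectively.

Let $j,k\ge1$, $\phi\in\mathfrak m^j$ and $\psi\in\mathfrak m^k$. The identity
$$\phi\psi[X,X']=[\phi X,\psi X']-\phi(X\psi)X'+\psi(X'\phi)X$$
shows that $[\mathcal R_j,\mathcal R_k]\subset\mathcal R_{j+k}$, because the last two coefficients lie in $\mathfrak m^{j+k-1}$. Differentiation in $y$ maps $\mathcal G_j$ into $\mathcal G_{j+1}$. It follows that $[\mathcal G_j,\mathcal G_k]\subset\mathcal G_{j+k}$.

Each field $\bar y_jf_i$ belongs to $\mathcal L$ and vanishes on $y=0$, so it lies in $\mathcal G_0$ by (9). The module property then gives $y_1f_i\in\mathcal G_0$, which means $f_i\in\mathcal G_1$. All brackets of length at most $d$ therefore lie in $\mathcal G_d$. They contain a frame at $0$, so $\mathcal G_d$ contains every formal field. In particular, $\mathfrak m^d\,\partial_{z_i}\subset\mathcal V$ for every $i$.

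*Step 4: the period map.* By Step 3, $\widehat{\mathcal L}$ contains a field
$$Z=(B(z)y)\cdot\partial_y-|z|^{p-1}z\cdot\partial_z .$$
Subtracting a large multiple of $E$, we may assume $\|e^{B(0)}\|\le1/4$. Choose an element of $\mathcal L$ with the same $p$-jet as $Z$, apply Lemma 1(ii), and truncate the coordinate change at order $p$. In the resulting polynomial coordinates, we obtain an elementary map
$$P_0(y,z)=\big(N(z)y,\ z-|z|^{p-1}z\big)+O\big(|(y,z)|^{p+1}\big),\qquad\|N(0)\|\le\tfrac14 .$$
For $V=|y|^2+|z|^2$, near the origin,
$$V\circ P_0-V\le-\tfrac34|y|^2-2|z|^{p+1}+O\big(V^{(p+2)/2}\big)\le-cV^{(p+1)/2}.$$
This is (4). ∎

### B Spectral condition

Let $x,cx\in\Omega$ with $c\ne0,1$, and let $\lambda\ne0$ be an eigenvalue of $\mathrm{ad}_x$. We show that $\Psi(c\lambda)\ne\Psi(\lambda)$. Both values are finite, because $\exp$ is a local diffeomorphism at $x$ and at $cx$.

If $\lambda$ is purely imaginary, the claim follows from $\operatorname{Im}\Psi(is)=s/2$ for real $s$.

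Otherwise, admissibility gives $|\operatorname{Im}\lambda|<\pi$ and $|\operatorname{Im}(c\lambda)|<\pi$. We have
$$\frac1{\Psi(\lambda)}-\frac1{\Psi(c\lambda)}
=\int_0^1\big(e^{-t\lambda}-e^{-tc\lambda}\big)\,\mathrm dt
=\lambda\int_0^1\!\!\int_1^c t\,e^{-ts\lambda}\,\mathrm ds\,\mathrm dt .$$
For $0<t\le1$, there are three cases.

- If $\lambda$ is real, the last integrand is positive.
- If $\lambda$ is not real and $c>0$, the imaginary part of the last integrand has a constant nonzero sign.
- If $\lambda$ is not real and $c<0$, the imaginary part of the first integrand has a constant nonzero sign.

In each case the difference is nonzero. ∎
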